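\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}\newcommand{\br}{\mathbf r}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bR}{\mathbf R}
\newcommand{\bI}{\mathbf I}\newcommand{\cV}{\mathcal V}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Coverage of Leave-One-Out Kriging Intervals\\ with Tuned Length Scales and a Tiny Nugget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kriging intervals are often calibrated with standardized leave-one-out residuals, although the hyperparameters were estimated from the same observations. We justify this practice for ordinary kriging with a rational quadratic, squared-exponential or Mat\'ern kernel. The data may be any i.i.d.\ sample in a fixed dimension, noisy or noise-free, and any tuning rule is allowed that keeps the nugget between $n^{-a}$ and $n^{a}$ for a fixed $a\ge1$. If the critical value is floored at $n^{-a}\max_i|y_i|$ and multiplied by $1+\eps$, then with high probability the coverage given the training data is at least the nominal level minus $n^{-1/2+o(1)}/\eps$. No stability condition is assumed. Its place is taken by a deterministic screening theorem: for these kernels and nuggets, the correlation matrix of the leave-one-out errors has norm $n^{o(1)}$, for every design and all length scales. For rational quadratic kriging, we show that the existing fast formulas can give coverage below 64\% at a nominal 95\%. We prove a guarantee for a corrected interval, which has an additional computable margin and may be tuned over a large finite grid.
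\end{abstract}

\noindent{\it Keywords: Conformal prediction; Cross-validation; Rational quadratic kriging; Screening effect; Uncertainty quantification.}

\section{Introduction}\label{sec:intro}

Kriging owes much of its place in computer experiments to the standard error $s(\bx)$ that accompanies each prediction $\hat m(\bx)$. The interval $\hat m(\bx)\pm1.96\,s(\bx)$, however, is only as good as the Gaussian process model behind it. A long-standing check on that model \citep{Jones} uses the leave-one-out scores
\begin{equation}\label{eq:score}
S_i=\frac{|y_i-\hat m_{\sim i}(\bx_i)|}{s_{\sim i}(\bx_i)},\qquad i=1,\dots,n,
\end{equation}
where $\sim i$ marks the fit without observation $i$. The scores also suggest a repair. To aim at coverage $1-\eta$, one replaces $1.96$ by their empirical $(1-\eta)$-quantile. Alternatively, one uses the normalized form of the jackknife+ interval of \citet{Barber},
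\begin{equation}\label{eq:jplus}
\Big[Q^-\{\hat m_{\sim i}(\bx)-S_is_{\sim i}(\bx)\},\ Q^+\{\hat m_{\sim i}(\bx)+S_is_{\sim i}(\bx)\}\Big],
\end{equation}
in which $Q^-$ and $Q^+$ are the order statistics of ranks $\lfloor\eta(n+1)\rfloor$ and $\lceil(1-\eta)(n+1)\rceil$ among the $n$ values, with ranks $0$ and $n+1$ read as $-\infty$ and $\infty$.

\citet{Song} adopt \eqref{eq:jplus} for their rational quadratic kriging (RQK) predictor. The guarantee they state is $1-2\eta$, on average over training sets, for hyperparameters fixed in advance. In use, the hyperparameters are chosen to make the leave-one-out residuals small, and the same residuals then set the width of the interval. Song and Joseph point out that this breaks exchangeability, yet they observe coverage near $1-\eta$, even for deterministic functions fitted with a nugget of $10^{-8}$. \citet{Jaber} and \citet{Pion} likewise plug estimated hyperparameters into \eqref{eq:jplus}. A user needs to know whether the one fitted and tuned surrogate covers a fraction $1-\eta$ of future outputs.

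General theory does not answer this question. \citet{Bian} showed that jackknife+ has no assumption-free guarantee conditional on the training data. \citet{Steinberger}, \citet{Liang} and \citet{Amann} obtain such guarantees for leave-one-out intervals by assuming that the algorithm is stable. These are the results closest to ours, and three things keep them from applying. Their $i$th residual comes from a fit that never saw observation $i$, so the tuning would have to be repeated $n$ times. They widen the interval additively or require a conditional density, whereas a deterministic simulator has no such density and its errors shrink at an unknown rate. Finally, the stability of a nearly singular kriging system on an arbitrary design is itself in question.

In this article, we prove that the leave-one-out scores of ordinary kriging estimate the distribution of the score of a new observation, however the length scales were tuned. The result holds for all i.i.d.\ data in a fixed dimension, for a class of kernels containing the usual ones, and for nuggets as small as any fixed power of $1/n$. Its price is a relative widening that may tend to zero, and a polynomially small floor on the critical value. The proof has two parts. A screening theorem bounds the dependence among leave-one-out errors for every design. An exponential inequality then turns this bound into coverage for a very large family of hyperparameters at once. RQK needs separate treatment, because its fast leave-one-out formulas retain information about the omitted input. We show that their stated guarantee fails, and we give a corrected interval.

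Section~\ref{sec:scores} sets up the scores and describes two ways in which they can mislead. Section~\ref{sec:main} contains the main results, Section~\ref{sec:rqk} treats RQK, and Section~\ref{sec:conclusion} discusses limitations. Proofs are collected in the Appendix.

\section{Leave-one-out scores}\label{sec:scores}

Let $Z_i=(\mathbf X_i,Y_i)$, $i\in D=\{1,\dots,n\}$, be i.i.d.\ with an arbitrary law $P$ on $\mathbb R^d\times\mathbb R$, where $n\ge3$. A new observation $Z$ has index $0$. We write $P\{\cdot\}$ for probability over $Z$ with the training data held fixed, and $E+i$, $E-i$ for adding or removing an index.

We call $G$ a \emph{regular mixture} if, for some probability measure $\mu$ on $(0,\infty)$ and some $\beta>0$,
\[
G(u)=\int e^{-u^2/t^2}\mu(dt),\qquad \int(t^\beta+t^{-\beta})\,\mu(dt)<\infty .
\]
The squared-exponential kernel has $t=1$, the rational quadratic kernel $G(u)=(1+u^2)^{-p}$ has gamma distributed $t^{-2}$, and the Mat\'ern kernels have gamma distributed $t^2$. The working covariance matrix is
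\begin{equation}\label{eq:cov}
\bR=\mathbf K+\gamma\bI,\qquad K_{ij}=G(\|\bx_i-\bx_j\|_{\bw}/\theta),\qquad \|\bx\|_{\bw}^2=\sum_{k=1}^dw_kx_k^2,
\end{equation}
with length scale $\theta>0$, positive weights $w_k$ summing to one, and nugget $\gamma>0$. Repeated inputs are allowed.

For a nonempty index set $E$, let $\cV_E$ be the space of vectors supported on $E$. For ordinary kriging we also require their entries to sum to zero; omitting this requirement gives simple kriging. Put $\langle\ba,\bb\rangle=\ba^\top\bR\bb$, with norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. For $i\notin E$, the kriging error at $i$ given $E$ is $\ba^\top\by$, where $\ba$ minimizes $\|\ba\|$ over $\cV_{E+i}$ subject to $a_i=1$. The minimum is the standard error $s_{i|E}$. The unit vector $\be_{i|E}=\ba/s_{i|E}$ is orthogonal to $\cV_E$, and therefore
\begin{equation}\label{eq:coord}
\langle\bb,\be_{i|E}\rangle=b_i\,s_{i|E}\qquad\text{for all }\bb\in\cV_{E+i}.
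\end{equation}
Abbreviate $\be_i=\be_{i|D-i}$, $s_i=s_{i|D-i}$ and $\be_0=\be_{0|D}$. Then $S_i=|\be_i^\top\by|$, and a new observation $z=(\bx,y)$ has score $S(z)=|y-\hat m(\bx)|/s(\bx)=|\be_0^\top\by|$.

Under the working model, $\rho_{ij}=\langle\be_i,\be_j\rangle$ is the correlation between two leave-one-out errors; see \citet{Ginsbourger} for its computation. By \eqref{eq:coord}, the largest eigenvalue of this correlation matrix is
\begin{equation}\label{eq:kappa}
\kappa(D)=\max_{\mathbf 0\ne\ba\in\cV_D}\frac{\sum_i\langle\ba,\be_i\rangle^2}{\|\ba\|^2}
=\max_{\mathbf 0\ne\ba\in\cV_D}\frac{\sum_ia_i^2s_i^2}{\|\ba\|^2}\in[1,n].
\end{equation}
Taking $\ba=\be_j$ shows that $\sum_i\rho_{ij}^2\le\kappa(D)$ for every $j$.

RQK fitted to the observations in $E$ uses the rational quadratic kernel and
\begin{equation}\label{eq:rqk}
\hat m(\bx)=\frac{\br^\top\bR^{-1}\mathrm{diag}(\bR\bc)\by}{\br^\top\bc},\qquad
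s^2(\bx)=\frac{1+\gamma-\br^\top\bR^{-1}\br}{(\br^\top\bc)^2},\qquad
c_l=c^E_l:=\frac1{\sum_{j\in E-l}K_{lj}}.
\end{equation}
Here all arrays are indexed by $E$, and $\br=\br(\bx)$ holds the kernel values at $\bx$. We omit a variance parameter that cancels from the intervals. The fast formulas of \citet[Section~4.2]{Song} leave out observation $i$ by deleting the $i$th entry of $\bc^D$. The remaining entries still depend on $\bx_i$, and this matters.

\begin{proposition}\label{prop:leak}
Fix $d$, $p$, $\bw$, $\gamma$ and $2/(n+1)\le\eta\le1/2$. There are a bounded density on $[0,1]^d\times[0,1]$ and a fixed $\theta>0$ for which the RQK interval \eqref{eq:jplus}, computed with the fast formulas, has marginal coverage below $1-1/e<0.64$.
\end{proposition}

Thus the bound $1-2\eta$ in Proposition~4 of \citet{Song} does not hold for those formulas. The second failure affects ordinary kriging, and shows that the nugget cannot be dropped from the results below.

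\begin{proposition}\label{prop:flat}
Let $d=1$, let $X$ be uniform on $[0,1]$, and let $Y=X^n$. Use ordinary kriging with $\gamma=0$ and a rational quadratic or squared-exponential kernel. For each $n$ and all sufficiently large $\theta$, almost surely $S(Z)>2\max\{1,S_1,\dots,S_n\}$.
\end{proposition}

\section{Calibration of the scores}\label{sec:main}

Our first result says that a tiny nugget suffices to limit the dependence among leave-one-out errors.

\begin{theorem}[Screening for arbitrary designs]\label{thm:screen}
Let $G$ be a regular mixture. There is $C=C(G,d)$ such that, for simple or ordinary kriging, any $n$ points in $\mathbb R^d$, any $(\bw,\theta,\gamma)$, and any $L\ge\max\{3,\log(n/\gamma)\}$,
\[
\kappa(D)\le\exp\big(C\sqrt{L\log L}\big).
\]
For the squared-exponential kernel, and for the rational quadratic kernel with $p\ge d/2$, we have $\kappa(D)\le L^C$.
\end{theorem}

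If $\gamma\ge n^{-a}$ for a fixed $a$, then $\kappa(D)=n^{o(1)}$, although the condition number of $\bR$ can be of order $n^{a+1}$. For $i\ne j$, $-\rho_{ij}$ is a partial correlation, so the theorem says that each site is screened from all but a few others. The classical results on screening concern particular asymptotic configurations \citep{Stein} or homogeneously distributed sites and covariances of finite smoothness \citep{Schafer}. Theorem~\ref{thm:screen} gives no rate of decay with distance. In exchange, the sites may be clustered, or lie near a curve or a fractal, and the kernel may be analytic. The range $p\ge d/2$ contains both defaults of \citet{Song}.

The next result converts screening into coverage. It holds for any positive semidefinite kernels, in any dimension. Let $\kappa^*$ be the larger of $\kappa(D)$ and $\sup_{\bx_0}\kappa(D+0)$.

\begin{theorem}[Simultaneous calibration]\label{thm:finite}
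Let $\Phi$ be a fixed finite set of models, each consisting of a kernel and a positive nugget, and use simple or ordinary kriging. Let $\delta\in(0,1)$. With probability at least $1-\delta$, for every model in $\Phi$, every $\eps\in(0,1]$ and all $0\le u\le v$,
\[
P\{u-\eps v\le S(Z)\le(1+\eps)v\}\ \ge\ \frac{\#\{i:u\le S_i\le v\}}n-\frac C\eps\sqrt{\frac{\kappa^*}n}\,\log\frac{n|\Phi|}\delta .
\]
The scores and $\kappa^*$ are those of the model in question, and $C$ is an absolute constant.
\end{theorem}

The responses do not enter the error term, so no moment or smoothness condition is needed. The proof deletes a random block of observations whose scores lie in $[u,v]$. Such a deletion moves most other scores by a small fraction of $v$, even if the sample contains huge outliers. We then compare with the tolerance intervals of \citet{Wilks}. Averaging over blocks to get an exponential tail is a device borrowed from proofs of Chernoff bounds \citep{Schmidt}.

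We now let the hyperparameters range over a continuum. At the tuned values, define
\[
\hat F(q)=\frac{\#\{i:S_i\le q\}}n,\qquad F(q)=P\{|Y-\hat m(\mathbf X)|\le q\,s(\mathbf X)\}.
\]
The tuning is done once, on all the data, and is not repeated when an observation is left out.

\begin{theorem}[Calibration after tuning]\label{thm:main}
Let $G$ be a regular mixture, use simple or ordinary kriging, and fix $L\ge\max\{3,\log n\}$. Let $(\hat\bw,\hat\theta,\hat\gamma)$ be any measurable function of the data with $e^{-L}\le\hat\gamma\le e^L$. For every $P$, with probability at least $1-e^{-L}$, for all $\eps\in(0,1]$ and all $q\ge q_{\min}:=e^{-L}\max_i|Y_i|$,
\begin{align}
F((1+\eps)q)&\ge\hat F(q)-\Delta/\eps,\label{eq:lower}\\
F(q)&\le\hat F((1+\eps)q)+\eps+\Delta/\eps.\label{eq:upper}
\end{align}
Here $\Delta=\exp(C\sqrt{L\log L})/\sqrt n$ with $C=C(G,d)$. For the squared-exponential kernel, and for the rational quadratic kernel with $p\ge d/2$, one can take $\Delta=L^C/\sqrt n$.
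\end{theorem}

The choice $L=a\log n$, with $a\ge1$ fixed, gives $\Delta=n^{-1/2+o(1)}$. For fixed $\eps$, the error in \eqref{eq:lower} then matches that of split conformal prediction \citep{Vovk} up to a factor $n^{o(1)}$, with no data held out. For the two special kernels, $\Delta\to0$ even when the nugget may be as small as $\exp(-n^c)$, for a small $c>0$. Maximum likelihood, cross-validation and direct minimization of the interval width are all covered, whether or not the optimizer converges.

\begin{corollary}[Coverage and width]\label{cor:interval}
Let $\tilde S_i=\max\{S_i,q_{\min}\}$, and let $\hat q$ be the $\lceil(1-\eta)n\rceil$-th smallest of these values. On the event of Theorem~\ref{thm:main}, for all $\eta\in(0,1)$ and $\eps\in(0,1]$:
\begin{enumerate}
\item The interval $\hat m(\bx)\pm(1+\eps)\hat q\,s(\bx)$ has coverage at least $1-\eta-\Delta/\eps$ given the training data.
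\item It is at most $(1+\eps)^2$ times as wide as any interval $\hat m(\bx)\pm q\,s(\bx)$, $q\ge q_{\min}$, whose coverage given the training data is at least $1-\eta+\eps+\Delta/\eps$.
\item The interval \eqref{eq:jplus}, with $(1+\eps)\tilde S_i$ in place of $S_i$, has coverage at least $1-\eta-6\Delta/\eps$ given the training data.
\end{enumerate}
\end{corollary}

For example, with $L=a\log n$ and $\eps=n^{-1/4}$, the relative widening and the possible shortfall in coverage are both at most $n^{-1/4+o(1)}$.

\section{A corrected interval for RQK}\label{sec:rqk}

Proposition~\ref{prop:leak} calls for recomputing $\bc$ when an observation is left out. This costs little. In this section, $\be_i$ and $\kappa^*$ refer to simple kriging, and $\bc^E$ is extended by zeros outside $E$. By \eqref{eq:rqk}, the standardized RQK residual at $i\notin E$ is
\begin{equation}\label{eq:rqkres}
\be_{i|E}^\top\{(\bR\bc^E)\odot\by\},
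\end{equation}
where $\odot$ is the entrywise product. For $i\in D+0$ and $l\in D$, put $M_{il}=\be_i^\top(\bR_{\cdot l}\odot\by)$ and $\bar c_l=\max_{j\in D-l}c_l^{D-j}$. Reading $D-0$ as $D$, define
\[
S_i^{\rm RQ}=\Big|\sum_{l\in D-i}c_l^{D-i}M_{il}\Big|,\qquad A_i=\sum_{l\in D-i}\bar c_l\,|M_{il}| .
\]
For $i\in D$, $S_i^{\rm RQ}$ is the score \eqref{eq:score} with $\bc$ recomputed. For $i=0$ we write $S^{\rm RQ}(z)$ and $A(z)$; the former is the score of a new observation. The $n\times n$ matrix $(M_{il})$ is $\bR^{-1}\mathrm{diag}(\by)\bR$ with row $i$ multiplied by $s_i$, and $1/c_l^{D-i}=1/c_l^D-K_{li}$. The total cost therefore remains $\mathcal O(n^3)$.

\begin{theorem}[Coverage for RQK]\label{thm:rqk}
Let $\Phi$ be a fixed finite set of values of $(p,\bw,\theta,\gamma)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every element of $\Phi$, every $\eps\in(0,1]$ and every $q\ge0$,
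\[
P\{S^{\rm RQ}(Z)\le(1+\eps)q+\eps^2A(Z)\}\ \ge\ \frac{\#\{i:S_i^{\rm RQ}+\eps^2A_i\le q\}}n-\frac C\eps\sqrt{\frac{\kappa^*}n}\,\log\frac{n|\Phi|}\delta ,
\]
where $C$ is an absolute constant.
\end{theorem}

To use the theorem, tune over $\Phi$ in any way and let $\hat q$ be the empirical $(1-\eta)$-quantile of $S_i^{\rm RQ}+\eps^2A_i$. Each $M_{0l}$ is affine in the new response, with slope $K_{0l}/s_{0|D}$. Hence $A(\bx,y)\le A(\bx,\hat m(\bx))+\lambda(\bx)S^{\rm RQ}(\bx,y)$, where $\lambda(\bx)=\br^\top\bar\bc/\br^\top\bc^D$. The event in the theorem therefore implies coverage by
\begin{equation}\label{eq:rqkint}
\hat m(\bx)\ \pm\ s(\bx)\,\frac{(1+\eps)\hat q+\eps^2A(\bx,\hat m(\bx))}{1-\eps^2\lambda(\bx)},
\end{equation}
read as the whole line if the denominator is not positive.

Suppose that $d$ and $p\ge d/2$ are fixed, that $\Phi$ has polynomially many elements, and that $\gamma\ge n^{-a}$ throughout $\Phi$. By Theorem~\ref{thm:screen}, with probability at least $1-1/n$, the coverage of \eqref{eq:rqkint} given the training data is at least $1-\eta-(\log n)^C/(\eps\sqrt n)$. The length scales in $\Phi$ may be arbitrarily small, so this includes the low-correlation regime for which RQK was designed.

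The terms in $A$ and $\lambda$ allow for the dependence of the RQK denominator on the design. They can be computed, and their coefficient $\eps^2$ may be taken as small as $n^{-1+c}$, for any fixed $c>0$, while the error in coverage still vanishes. We do not claim that they are negligible for every $P$.

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ data in a fixed dimension, ordinary kriging with a regular mixture kernel can be tuned and calibrated on the same observations. A polynomially small nugget and a slight widening of the interval suffice, whatever the response distribution. For RQK, our guarantee is one-sided, concerns a finite grid, and needs the extra terms in \eqref{eq:rqkint}.

The constants in Theorem~\ref{thm:screen} grow quickly with $d$, and our bounds will not be numerically informative at typical sample sizes. We have not run simulations. For noisy data in growing dimension, one can instead use the bound $\kappa^*\le2+2/\gamma$, which follows from \eqref{eq:kappa} and $s_i^2\le2+2\gamma$. Theorem~\ref{thm:finite} then permits tuning $d$ weights on a polynomial grid when $\gamma$ is bounded below and $d=o(\eps\sqrt n/\log n)$.

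Theorem~\ref{thm:screen} applies to any design, but the coverage results need independent sampling. Extending them to Latin hypercube and sequential designs is a natural next problem.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of theoretical results}

\subsection{Proof of Proposition~\ref{prop:leak}}

\begin{proof}
Fix $n$ distinct centers in $[0,1/2]^d$. Let $\mathbf X$ be a uniformly chosen center plus $\sigma\mathbf U$, where $\mathbf U$ is uniform on $[0,1]^d$ and $0<\sigma\le1/2$. Let $Y$ be independent and uniform on $[0,1]$. As $\theta\to0$, we have $\bR\to(1+\gamma)\bI$, the vectors $\theta^{-2p}\br(\bx)$ and $\theta^{2p}\bc^D$ have positive limits, and
\[
r_l(\bx)c_l^D\to a_l(\bx):=\frac{\|\bx-\bx_l\|_{\bw}^{-2p}}{\sum_{k\in D-l}\|\bx_k-\bx_l\|_{\bw}^{-2p}}\qquad(\bx\ne\bx_l).
\]
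The $i$th pair of endpoints in \eqref{eq:jplus} therefore tends to
\begin{equation}\label{eq:ends}
\frac{\sum_{l\ne i}a_l(\bx)y_l\pm\big|\sum_{l\ne i}a_l(\bx_i)(y_i-y_l)\big|}{\sum_{l\ne i}a_l(\bx)} .
\end{equation}
The denominator of $a_l$ includes $k=i$. Hence $a_l(\bx_i)\le1$, and the absolute value in \eqref{eq:ends} is at most $n$.

With probability $(1-1/n)^{n-1}>1/e$, the new input shares its center with exactly one training input, say $\bx_j$. On this event, as $\sigma\to0$, $a_j(\mathbf X)\to\infty$ and the other $a_l(\mathbf X)$ stay bounded. Both values in \eqref{eq:ends} then tend to $y_j$, for every $i\ne j$. The ranks in \eqref{eq:jplus} lie between $2$ and $n-1$, so the interval shrinks to $y_j$, which almost surely differs from $Y$. Fatou's lemma, applied first in $\theta$ and then in $\sigma$, completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}

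\begin{proof}
Let $W$ be a centered process with covariance $G(|x-x'|)$. For distinct $u_0,\dots,u_k\in[0,1]$, let $V_j$ be $\theta^j$ times the divided difference of $W(\cdot/\theta)$ at $u_0,\dots,u_j$. As $\theta\to\infty$, $V_j\to W^{(j)}(0)/j!$ in mean square, uniformly in the sites. These limits are linearly independent, because $W$ has a spectral density.

The ordinary kriging error at $u_k$ given $u_0,\dots,u_{k-1}$ is proportional to the residual of $V_k$ after regression on $V_1,\dots,V_{k-1}$. The coefficients $\beta_j$ of this regression stay bounded, and its residual standard deviation $\sigma_k$ has a positive finite limit. The score is
\[
\sigma_k^{-1}\Big|\theta^k\,y[u_0,\dots,u_k]-\sum_{j=1}^{k-1}\beta_j\theta^j\,y[u_0,\dots,u_j]\Big| .
\]
The divided differences of $y=x^n$ are bounded on $[0,1]$, and those of order $n$ equal one. Taking $k=n$ gives $S(Z)\ge c\,\theta^n$ for large $\theta$, whereas $k=n-1$ gives $S_i=\mathcal O(\theta^{n-1})$. Both bounds are uniform in the sites.
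\end{proof}

\subsection{Proof of Theorem~\ref{thm:screen}}

Rescale the coordinates so that $K_{ij}=G(|\bx_i-\bx_j|)$. Constants depend only on $G$ and $d$. For $t>0$, define
\[
\|\ba\|_t^2=\sum_{i,j}a_ia_je^{-|\bx_i-\bx_j|^2/t^2}=\E f_{\ba}(\omega),\qquad
f_{\ba}(\omega)=\Big|\sum_ja_je^{\mathrm i\omega^\top\bx_j}\Big|^2,\quad\omega\sim N(0,2t^{-2}\bI).
\]
The form of the normal density shows that $t^{-d}\|\ba\|_t^2$ is nonincreasing in $t$. We repeatedly use $n\le e^L\gamma$.

\subsubsection{Additional lemmas for Theorem~\ref{thm:screen}}

We cut $\ba$ into local pieces with a standard cutoff. Let $m_1=\lceil L\rceil$ and $B=4em_1\sqrt{dL}$. Let $\chi_1$ be the indicator of $[-1/4,5/4]$ convolved $m_1$ times with the uniform density on $[-1/(4m_1),1/(4m_1)]$, and put $\chi(\bx)=\prod_k\chi_1(x_k)$. Then $0\le\chi\le1$, $\chi=1$ on $[0,1]^d$, and $\chi=0$ outside $(-1/2,3/2)^d$.

A \emph{grid of scale $h$} consists of the cubes $Q=Bh(\mathbf k+\mathbf u+[0,1)^d)$, $\mathbf k\in\mathbb Z^d$, for a shift $\mathbf u\in[0,1)^d$. The \emph{color} of $Q$ is $\mathbf k$ modulo $2$. Its piece $\ba^Q$ has entries $a_i\chi(\bx_i/(Bh)-\mathbf k-\mathbf u)$. This piece agrees with $\ba$ on $Q$ and vanishes on all other cubes of the same color. Also, $\sum_Q|\ba^Q|^2\le2^d|\ba|^2$.

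\begin{lemma}[Short ranges]\label{lem:cut}
If the shift is uniformly distributed and $t\le h$, then $\E\sum_Q\|\ba^Q\|_t^2\le C(\|\ba\|_t^2+\gamma|\ba|^2)$.
\end{lemma}

\begin{proof}
Averaging over the shift multiplies the kernel by the autocorrelation of $\chi$ at $(\bx_i-\bx_j)/(Bh)$. The left side is therefore $\|\chi\|_{L^2}^2\,\E f_{\ba}(\omega+\zeta)$, where $Bh\zeta$ is independent of $\omega$ and has density proportional to $|\hat\chi|^2$.

Since $|\hat\chi_1(u)|\le(2/|u|)(4m_1/|u|)^{m_1}$, each coordinate of $Bh\zeta$ exceeds $4em_1$ in absolute value with probability at most $e^{-2m_1}$. Thus $|\zeta|\le1/(h\sqrt L)$ outside an event of probability at most $de^{-2L}$. Because $f_{\ba}\le n|\ba|^2\le e^L\gamma|\ba|^2$, that event contributes at most $d\gamma|\ba|^2$ to $\E f_{\ba}(\omega+\zeta)$.

For fixed $|\zeta|\le1/(h\sqrt L)$, the likelihood ratio $W$ of $\omega+\zeta$ with respect to $\omega$ satisfies $(\E W^L)^{1/L}=\exp\{(L-1)t^2|\zeta|^2/4\}\le e^{1/4}$. By H\"older's inequality,
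\[
\E f_{\ba}(\omega+\zeta)\le e^{1/4}(\sup f_{\ba})^{1/L}\{\E f_{\ba}(\omega)\}^{1-1/L}\le e^{5/4}(\gamma|\ba|^2+\|\ba\|_t^2).\qedhere
\]
\end{proof}

The second lemma uses vanishing moments to suppress smooth interactions, as in multiscale matrix compression \citep{Tausch}.

\begin{lemma}[Long ranges]\label{lem:moments}
Let $m_2=\lceil16e^2d^2B^2\rceil$. Suppose that $\bb$ is supported on sites in a cube of side $4Bh$, and that $\sum_ib_i\varphi(\bx_i)=0$ for all polynomials $\varphi$ of degree less than $m_2$. Then $\|\bb\|_t^2\le\gamma|\bb|^2$ for all $t\ge h$.
\end{lemma}

\begin{proof}
Taylor expansion about the center of the cube gives $f_{\bb}(\omega)\le n|\bb|^2(2\sqrt dBh|\omega|)^{2m_2}/(m_2!)^2$. Moreover,
\[
\E|\omega|^{2m_2}=(2/t^2)^{m_2}d(d+2)\cdots(d+2m_2-2)\le(4d/t^2)^{m_2}m_2!.
\]
Hence $\|\bb\|_t^2\le n|\bb|^2(16ed^2B^2/m_2)^{m_2}\le ne^{-m_2}|\bb|^2$, and $m_2\ge L$.
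\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:screen}}

\begin{proof}
\emph{Truncation.} By Markov's inequality, there are $t_+=e^{CL}$ and $t_-=1/t_+$ such that $\mu$ has mass at most $e^{-L}$ outside $[t_-,t_+]$. Remove that mass, and add an atom of mass $e^{-L}$ at $t_-$. Each operation changes $\bR$ by a positive semidefinite matrix of trace at most $\gamma$. The old and new quadratic forms are thus within a factor $2$, and \eqref{eq:kappa} changes by a factor at most $4$. From now on $\mu$ denotes the new measure, whose mass is at most $2$, and $\|\ba\|^2=\gamma|\ba|^2+\int\|\ba\|_t^2\,\mu(dt)$.

\emph{Scales.} Let $\Sigma(h)=\int_{t\le h}t^d\mu(dt)$ and $\Gamma=\exp\sqrt{L\log L}$. Put $h_0=0$, $h_1=t_-$, and
\[
h_{j+1}=\inf\{h:\Sigma(h)>\Gamma\,\Sigma(h_j)\},\qquad j\ge1,
\]
stopping when $h_{J+1}=\infty$. By right-continuity, $\Sigma(h_{j+1})\ge\Gamma\Sigma(h_j)$ for $1\le j<J$. Since $\Sigma(t_+)/\Sigma(t_-)\le e^{CL}$, we get $J\le C\sqrt{L/\log L}$. Define
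\[
\cE_j(\bb)=\gamma|\bb|^2+\int_{t\le h_j}\|\bb\|_t^2\,\mu(dt).
\]
For $0\le j\le J$ and every $\bb$,
\begin{equation}\label{eq:compare}
\gamma|\bb|^2+\int_{t<h_{j+1}}\|\bb\|_t^2\,\mu(dt)\le\Gamma\,\cE_j(\bb).
\end{equation}
For $j=0$ the integral vanishes. For $j\ge1$, the monotonicity of $t^{-d}\|\bb\|_t^2$ bounds the integral over $(h_j,h_{j+1})$ by $h_j^{-d}\|\bb\|_{h_j}^2(\Gamma-1)\Sigma(h_j)\le(\Gamma-1)\cE_j(\bb)$.

\emph{Cells.} Fix $\ba\in\cV_D$. The cells of level $0$ are the single indices $Q=\{i\}$, and $\ba^Q$ keeps only the $i$th entry of $\ba$. For $1\le j\le J$, the cells of level $j$ are the cubes of a grid of scale $h_j$, each identified with the indices of the sites that it contains. Level $J+1$ has the single cell $D$. By Lemma~\ref{lem:cut}, integrated over $t\le h_j$, the shifts can be chosen so that
\begin{equation}\label{eq:energy}
\sum_{Q\text{ of level }j}\cE_j(\ba^Q)\le C\|\ba\|^2,\qquad0\le j\le J.
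\end{equation}
The grids need not be nested. Let $k=m_2^d$, which bounds the dimension of the polynomial space in Lemma~\ref{lem:moments}. Call a cell $Q$ of level $j\le J$ \emph{exceptional} if
\[
a_i^2s_i^2>3\Gamma(k+1)^2\,\cE_j(\ba^Q)\quad\text{for some }i\in Q .
\]

\emph{Claim: a cell of level $j+1$ meets at most $N=2^dk$ exceptional cells of level $j$.} Otherwise it meets $k+1$ of them with the same color, where all cells of level $0$ are given one color. Their pieces are nonzero. By counting dimensions, some nontrivial combination
\[
\bb=\sum_Q\beta_Q\,\ba^Q/\cE_j(\ba^Q)^{1/2}
\]
of these $k+1$ pieces annihilates all polynomials of degree less than $m_2$. In particular, $\bb\in\cV_D$. Normalize so that $\max_Q|\beta_Q|=\beta_{Q_0}=1$. The triangle inequality gives $\cE_j(\bb)\le(k+1)^2$.

If $j<J$, the support of $\bb$ lies in a cube of side $4Bh_{j+1}$. By Lemma~\ref{lem:moments}, the scales $t\ge h_{j+1}$ then contribute at most $2\gamma|\bb|^2$ to $\|\bb\|^2$. If $j=J$, there are no such scales. In both cases, \eqref{eq:compare} yields $\|\bb\|^2\le3\Gamma(k+1)^2$. For $i\in Q_0$ we have $b_i=a_i/\cE_j(\ba^{Q_0})^{1/2}$, and \eqref{eq:coord} gives $b_i^2s_i^2\le\|\bb\|^2$. So $Q_0$ is not exceptional, and this contradiction proves the claim.

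\emph{Summation.} Let $D_0=D$, and let $D_j$ be the set of indices whose cells of levels $0,\dots,j-1$ are all exceptional. By the claim and induction, a cell of level $j$ contains at most $N^j$ elements of $D_j$. An index in $D_j\setminus D_{j+1}$ lies in a cell of level $j$ that is not exceptional, so \eqref{eq:energy} gives
\[
\sum_{i\in D_j\setminus D_{j+1}}a_i^2s_i^2\le C\,N^j\,\Gamma(k+1)^2\|\ba\|^2,\qquad0\le j\le J.
\]
Finally, $|D_{J+1}|\le N^{J+1}$, and $a_i^2s_i^2\le\|\ba\|^2$ for each $i$. Therefore
\begin{equation}\label{eq:final}
\kappa(D)\le C\,\Gamma N^{J+2}.
\end{equation}
Since $N\le L^C$, the first bound follows.

\emph{The two special kernels.} For the rational quadratic kernel, the original mixing measure has density $2t^{-2p-1}e^{-1/t^2}$ up to a normalizing constant. For the squared-exponential kernel, it is a point mass at $1$. In both cases the truncation works with $t_+=e^{CL}$ and $t_-=(CL)^{-1/2}\le1/2$. Then $\Sigma(1)$ is bounded below, and $\Sigma(t_+)\le CL$; this is where $p\ge d/2$ is used.

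Take $J=2$, $h_1=t_-$, $h_2=1$ and $\Gamma=CL$. Inequality \eqref{eq:compare}, and hence the claim, holds for $j=0$ and $j=2$. For $j=1$, a cube of level $2$ meets at most $CL^{d/2}$ cubes of level $1$, so the claim holds after increasing $N$ to that number if necessary. Now \eqref{eq:final} gives $\kappa(D)\le L^C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\subsubsection{Additional lemmas for Theorem~\ref{thm:finite}}

For a model in $\Phi$ and $T\subset D$, let $S^T$ be the score function fitted to $D\setminus T$. Let $I_T$ be the smallest closed interval containing $S^T(Z_j)$ for all $j\in T$, and put $b_T=P\{S^T(Z)\in I_T\}$. The first lemma uses only that $S^T$ is determined by the observations outside $T$.

\begin{lemma}[Held-out blocks]\label{lem:blocks}
Let $\Lambda=\log(n^5|\Phi|/\delta)$. With probability at least $1-\delta$, the following holds for every model, every integer $4\le r\le n/2$, every $\cG\subset D$ of size $g>r$, and every $b>0$. If $b_T\le b$ for at least half of the $r$-subsets $T$ of $\cG$, then
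\[
b\ge\frac gn-\frac rn-\frac{2g\Lambda}{nr}.
\]
\end{lemma}

\begin{proof}
Fix $T$ with $|T|=r$, and condition on the observations outside $T$. Write the $r$ held-out scores as quantile transforms of independent uniform variables. Then $b_T$ is at least the range of these variables, which has density $r(r-1)x^{r-2}(1-x)$. Hence $\E b_T^{2-r}\le n^2/2$.

By Markov's inequality and a union bound, with probability at least $1-\delta$, the average of $b_T^{2-r}$ over the $r$-subsets of $D$ is at most $n^3|\Phi|/(2\delta)$, for all models and all $r$. Under the hypothesis of the lemma, this average is at least
\[
\frac12\binom gr\binom nr^{-1}b^{2-r}\ge\frac1{2n^2}\Big(\frac{g-r}{nb}\Big)^{r-2}.
\]
Thus $b\ge\{(g-r)/n\}e^{-\Lambda/(r-2)}$. Now use $e^{-x}\ge1-x$ and $r-2\ge r/2$.
\end{proof}

A superscript $+$ will denote leave-one-out quantities for the design $D+0$; in particular, $\be_0^+=\be_0$. For $0<\tau\le1/8$, consider the conditions
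\begin{align}
\sum_{l\in T-j}|\rho_{jl}|&\le\tau\quad\text{for all }j\in T,\label{eq:A}\\
\sum_{l\in T}|\rho^+_{0l}|&\le\tau.\label{eq:B}
\end{align}

\begin{lemma}[Deleting a block]\label{lem:delete}
Let $T\subsetneq D$ satisfy \eqref{eq:A}, and let $\by$ be any vector with $|\be_j^\top\by|\le v$ for all $j\in T$. Then $|\be_{j|D\setminus T}^\top\by-\be_j^\top\by|\le2\tau v$ for all $j\in T$. If \eqref{eq:B} also holds, then
\[
|\be_0^\top\by-\be_{0|D\setminus T}^\top\by|\le2\tau\big(v+|\be_{0|D\setminus T}^\top\by|\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coord}, the vectors $\be_j$, $j\in T$, form a basis of the orthogonal complement of $\cV_{D\setminus T}$ in $\cV_D$. Let $\mathbf H$ be the inverse of their Gram matrix. The unit vector $\be_{j|D\setminus T}$ lies in this complement, is orthogonal to $\be_l$ for $l\in T-j$, and has positive inner product with $\be_j$. Therefore, for any $T\subsetneq D$,
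\begin{equation}\label{eq:dual}
\be_{j|D\setminus T}=H_{jj}^{-1/2}\sum_{l\in T}H_{jl}\be_l .
\end{equation}
Under \eqref{eq:A}, the Neumann series shows that each row of $\mathbf H-\bI$ has $\ell_1$ norm at most $\tau/(1-\tau)$. Since $H_{jj}\ge1$, the first assertion follows.

Apply \eqref{eq:dual} to the pair $\{0,l\}$ in $D+0$. With $\rho=\rho_{0l}^+$, this gives
\begin{equation}\label{eq:pair}
\be_l=\frac{\be_l^+-\rho\,\be_0}{\sqrt{1-\rho^2}},\qquad
\be_{0|D-l}=\sqrt{1-\rho^2}\,\be_0-\rho\,\be_l .
\end{equation}
By \eqref{eq:coord}, $s_l^+/s_l=\langle\be_l,\be_l^+\rangle=\sqrt{1-\rho^2}$ and $\rho=(\be_0)_l\,s_l^+$.

Let $\alpha=s_{0|D\setminus T}/s_{0|D}\ge1$. The vector $\alpha\be_{0|D\setminus T}-\be_0$ lies in $\cV_D$ and is orthogonal to $\cV_{D\setminus T}$, so it equals $\sum_{j\in T}\beta_j\be_j$ for some coefficients. For $l\in T$, its inner product with $\be_l$ is $-(\be_0)_l\,s_l=-\rho_{0l}^+/\{1-(\rho_{0l}^+)^2\}^{1/2}$. Multiplying these inner products by $\mathbf H$ gives
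\[
\sum_j|\beta_j|\le\frac{\tau}{(1-\tau)\sqrt{1-\tau^2}}\le2\tau .
\]
Taking norms shows that $\alpha\le1+2\tau$. The second assertion follows from $\be_0-\be_{0|D\setminus T}=(\alpha-1)\be_{0|D\setminus T}-\sum_j\beta_j\be_j$.
\end{proof}

\begin{lemma}[Random blocks]\label{lem:random}
Fix the data, a model, and $\cG\subset D$ of size $g$. Let $T$ be a uniformly random $r$-subset of $\cG$, where $f=r/g\le\tau/(8\sqrt{n\kappa^*})$. Then \eqref{eq:A} fails with probability at most $1/16$. For each $\bx_0$, \eqref{eq:B} fails with probability at most $\xi:=\sqrt{\kappa^*/n}/(2\tau)$.
\end{lemma}

\begin{proof}
Suppose that $u_l\ge0$ and $\sum_lu_l^2\le\kappa^*$. Then $\sum_{l\in T}u_l$ has mean at most $f\sqrt{n\kappa^*}\le\tau/8$. Its variance is at most $f\kappa^*$, because the inclusion indicators are negatively correlated. By Chebyshev's inequality, it exceeds $\tau$ with probability at most $4f\kappa^*/\tau^2\le\xi$. This settles \eqref{eq:B}.

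The same bound applies to row $j$ in \eqref{eq:A} conditionally on $j\in T$. Summing over $j$ bounds the failure probability by $4rf\kappa^*/\tau^2\le4nf^2\kappa^*/\tau^2\le1/16$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Work on the event of Lemma~\ref{lem:blocks}. Fix a model and $\eps,u,v$, and put
\begin{equation}\label{eq:choice}
\cG=\{i:u\le S_i\le v\},\qquad g=|\cG|,\qquad\tau=\frac\eps8,\qquad r=\Big\lfloor\frac{\tau g}{8\sqrt{n\kappa^*}}\Big\rfloor .
\end{equation}
If $r<4$, then $g/n<64\xi$ and there is nothing to prove. Otherwise, use Lemma~\ref{lem:random}, Fubini's theorem and Markov's inequality. For a fraction at least $1-1/16-1/4$ of the $r$-subsets $T$ of $\cG$, condition \eqref{eq:A} holds and $P\{\eqref{eq:B}\text{ fails}\}\le4\xi$.

For such a $T$, Lemma~\ref{lem:delete} gives $I_T\subset[u-2\tau v,v+2\tau v]$. If $S^T(z)\in I_T$ and \eqref{eq:B} holds, it also gives $|S(z)-S^T(z)|\le6\tau v$. Consequently
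\[
b_T\le b:=P\{u-\eps v\le S(Z)\le(1+\eps)v\}+4\xi .
\]
We have $r\le\sqrt n$ and $r\ge\tau g/(16\sqrt{n\kappa^*})$. Lemma~\ref{lem:blocks} therefore yields $b\ge g/n-n^{-1/2}-64\Lambda\xi$. Since $\xi=4\sqrt{\kappa^*/n}/\eps$, this is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $Y^*=\max_i|Y_i|$, and let $\bar\kappa$ be the bound of Theorem~\ref{thm:screen} with $3L$ in place of $L$. It bounds $\kappa^*$ for all admissible hyperparameters. We prove the theorem with $\Delta=CL^2\sqrt{\bar\kappa/n}$, $C\ge1$, which is of the stated form. We may assume $\eps\ge\Delta\ge e^{-L/2}$, since otherwise both inequalities are trivial. By right-continuity, we may also assume $q>0$.

\emph{A finite population.} Draw a pool of $N=\lceil e^{3L}\rceil$ independent observations from $P$, with empirical law $P_N$. Draw the training sample from the pool uniformly with replacement. The $n$ chosen indices are distinct with probability at least $1-n^2/N\ge1/2$. Given distinct indices, the training sample is i.i.d.\ from $P$, and the rest of the pool is an independent i.i.d.\ sample. It suffices to prove the theorem under this conditional law.

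\emph{A net determined by the pool.} Parametrize the kernel by $\lambda_k=\sqrt{w_k}/\theta$. By the mixture representation, changing $\lambda_k$ alone changes $K_{ij}$ by no more than it changes $G(\lambda_k|x_{ik}-x_{jk}|)$. Over all pairs in the pool, these terms are nonincreasing in $\lambda_k$ and their sum lies in $[0,N^2]$. For any $\sigma>0$, the range of $\lambda_k$ thus splits into at most $N^2/\sigma+1$ sets on which every term varies by at most $\sigma$.

Pick one value from each set, and use a grid of spacing $\sigma$ in $[e^{-L},e^L]$ for $\gamma$. With $\sigma=e^{-C_1L}$, this gives a family $\Phi$ with $\log|\Phi|\le CL$. Every admissible model has a representative in $\Phi$ whose covariances on the pool differ from its own by at most $(d+1)\sigma$.

On any $n+1$ inputs from the pool, the two quadratic forms then have ratio in $[1-\sigma',1+\sigma']$, where $\sigma'=(n+1)(d+1)e^L\sigma\le1/2$. So do the two kriging variances $s^2$ and $s'^2$ of any prediction problem on these inputs. If $\ba$ and $\ba'$ are the two minimizers, orthogonality gives
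\[
\|\ba'-\ba\|^2=\|\ba'\|^2-\|\ba\|^2\le\Big(\frac{1+\sigma'}{1-\sigma'}-1\Big)s^2\le4\sigma's^2 .
\]
Hence $|\ba/s-\ba'/s'|\le C\sqrt{\sigma'e^L}$. For $C_1$ large enough, corresponding scores differ by at most
\begin{equation}\label{eq:round}
e^{-4L}Y^*\le\eps q/1000 .
\end{equation}
This applies to all leave-one-out scores, and to every new observation from the pool with $|y|\le Y^*$.

\emph{Transfer.} Let $\delta=e^{-L}/5$. Given the pool, the training sample is i.i.d.\ from $P_N$, so Theorem~\ref{thm:finite} applies to $P_N$ and $\Phi$. Also, $P_N\{|Y|>Y^*\}>x$ has probability at most $(1-x)^n$, so $P_N\{|Y|>Y^*\}\le\log(1/\delta)/n$ except with probability $\delta$. Conditioning on distinct indices at most doubles these two failure probabilities.

Given distinct indices and the training data, the tuned score is a fixed function. By the Dvoretzky--Kiefer--Wolfowitz inequality for the rest of the pool, its distribution functions under $P_N$ and $P$ differ by at most $n/N+\{\log(2/\delta)/(2N-2n)\}^{1/2}\le C/n$, except with probability $\delta$. The total failure probability is at most $5\delta=e^{-L}$.

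Let $\eps_0=\eps/100$, $v\ge q$ and $0\le u\le v$. Apply Theorem~\ref{thm:finite} to the representative of the tuned model, with $\eps_0/2$ in place of $\eps$ and with $[u,v]$ enlarged within $[0,\infty)$ by the amount \eqref{eq:round}. Passing back to the tuned model and to $P$, we obtain
\begin{equation}\label{eq:band}
P\{u-\eps_0v\le S(Z)\le(1+\eps_0)v\}\ge\frac{\#\{i:u\le S_i\le v\}}n-\frac{CL}\eps\sqrt{\frac{\bar\kappa}n}.
\end{equation}
Taking $u=0$ and $v=q$ proves \eqref{eq:lower}.

\emph{The reverse inequality.} Put $q_k=(1+\eps)(1+4\eps_0)^kq$ for $k\ge0$, and $k_0=\lceil1/\eps\rceil$. For some residue class of $k$ modulo $k_0$, the intervals $(q_k,q_{k+1}]$ contain at most $\eps n$ of the scores $S_i$. Remove these intervals from $(q_0,\infty)$. The components $(u,v]$ of the remainder satisfy $v\le2u$.

Their enlargements $[u-\eps_0v,(1+\eps_0)v]$ are disjoint, because $(1+4\eps_0)(1-2\eps_0)>1+\eps_0$. They lie in $(q,\infty)$, because $(1+\eps)(1-2\eps_0)>1$. Moreover, $S_i\le\sqrt{n/\hat\gamma}\,Y^*\le e^{2L}q$ and $(1+4\eps_0)^{k_0}\ge1.04$, so at most $CL$ components contain a score. Summing \eqref{eq:band} over these components gives
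\[
1-F(q)\ge1-\hat F((1+\eps)q)-\eps-\frac{CL^2}\eps\sqrt{\frac{\bar\kappa}n},
\]
which is \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:interval}}

\begin{proof}
Part 1 is \eqref{eq:lower} at $q=\hat q$. For $q$ as in part 2, \eqref{eq:upper} gives $\hat F((1+\eps)q)\ge1-\eta$, so $\hat q\le(1+\eps)q$.

For part 3, we may assume $6\Delta/\eps<1-\eta$. If $y$ lies outside the interval at $\bx$, then $|\be_{0|D-i}^\top\by|>(1+\eps)\tilde S_i$ for at least $(1-\eta)n$ indices $i$. By \eqref{eq:pair}, $|\be_{0|D-i}^\top\by|\le S(z)+|\rho_{0i}^+|S_i$. At most $4\bar\kappa/\eps^2\le4n\Delta/\eps$ indices have $|\rho_{0i}^+|>\eps/2$. Hence $S(z)>(1+\eps/2)q$, where $q$ is the $\lceil(1-\eta-4\Delta/\eps)n\rceil$-th smallest $\tilde S_i$. By \eqref{eq:lower} with $\eps/2$, this has probability at most $\eta+6\Delta/\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rqk}}

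\begin{proof}
Work on the event of Lemma~\ref{lem:blocks}, where $S^T$ is now the RQK score fitted to $D\setminus T$ with the vector $\bc'=\bc^{D\setminus T}$. Let $\cG=\{i:S_i^{\rm RQ}+\eps^2A_i\le q\}$, and define $g,\tau,r$ by \eqref{eq:choice}. As before, assume $r\ge4$. Let $T$ be a uniformly random $r$-subset of $\cG$. Then $f=r/g$ satisfies $nf^2\le\eps^2/4096$.

We first control $\bc'$. Fix $l$, sort the weights $K_{lj}$, $j\in D-l$, in decreasing order, and assign them alternately to two groups. The sum of all the weights except the largest is $1/\bar c_l$, so each group has total weight at least $1/(2\bar c_l)$. If $c_l'>4\bar c_l$, then $T$ contains more than half of the weight of each group. Any two indices both lie in $T$ with probability at most $f^2$, so the product of the two fractions has mean at most $f^2$. The event $\Omega=\{c_l'\le4\bar c_l\text{ for all }l\}$ therefore fails with probability at most $4nf^2\le1/1024$.

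Let $i\in T+0$ and $l\in D-i$. If $l\notin T$, then $c_l'-c_l^{D-i}=c_l'c_l^{D-i}\sum_{j\in T-i}K_{lj}$. If $l\in T$, then $c_l'=0$. On $\Omega$, it follows that
\[
|c_l'-c_l^{D-i}|\le\bar c_l\,\mathbb I\{l\in T\}+4\bar c_l\,c_l^{D-i}\sum_{j\in T-i-l}K_{lj}.
\]
The right side has mean at most $5f\bar c_l$, where we condition on $i\in T$ if $i\ne0$. Put $V_i=\sum_{l\in D-i}|c_l'-c_l^{D-i}|\,|M_{il}|$. By Markov's inequality, with the same conditioning, $\Omega\cap\{V_i>\eps^2A_i\}$ has probability at most $5f/\eps^2\le\xi$. The probability that this event occurs for some $i\in T$ is at most $5rf/\eps^2\le5/4096$.

Combine these bounds with Lemma~\ref{lem:random}, again using Fubini's theorem and Markov's inequality. For at least half of the subsets $T$:
\begin{enumerate}
\item condition \eqref{eq:A} holds, and $V_i\le\eps^2A_i$ for all $i\in T$;
\item condition \eqref{eq:B} and $V_0\le\eps^2A(z)$ hold for all $z$ outside a set of $P$-measure at most $8\xi$.
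\end{enumerate}
Fix such a $T$, and put $\by'=(\bR\bc')\odot\by$. Then $\be_i^\top\by'=\sum_lc_l'M_{il}$, so $|\be_i^\top\by'|\le S_i^{\rm RQ}+V_i\le q$ for $i\in T$. By \eqref{eq:rqkres}, the score $S^T$ at $i\in T+0$ is $|\be_{i|D\setminus T}^\top\by'|$.

Lemma~\ref{lem:delete}, applied to $\by'$ with $v=q$, gives $I_T\subset[0,(1+2\tau)q]$. For $z$ as in item 2 with $S^T(z)\in I_T$, it also gives $|\be_0^\top\by'|\le(1+\eps)q$, and hence $S^{\rm RQ}(z)\le(1+\eps)q+\eps^2A(z)$. Thus
\[
b_T\le P\{S^{\rm RQ}(Z)\le(1+\eps)q+\eps^2A(Z)\}+8\xi .
\]
By Lemma~\ref{lem:blocks}, the right side is at least $g/n-n^{-1/2}-64\Lambda\xi$, as required.
\end{proof}

\end{document}
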